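# The Price of Individual Fairness in Exposure-Fair Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

A fair ranker should give each item a prescribed exposure, and it should rank similar queries similarly. We determine how compatible these two demands are. For DCG, linear and power-law position weights, we give an $O(n^2)$-time sampler that delivers any feasible exposure vector on $n$ items exactly. When the target moves by $\delta$ in $\ell_1$, the sampled ranking moves by $O(\delta\log n)$ in expectation. This is optimal: for any position weights with $m$ distinct values, every policy loses a factor of at least $\frac14\log_2m$. Plackett–Luce policies lose a factor of at least $n-1$. For arbitrary weights, allowing an average exposure error $\varepsilon\gtrsim\log^2 n/n$ gives a factor $O(\log(1/\varepsilon))$, which is optimal in the worst case.

## 1 Introduction

Search and recommendation systems decide how much attention people and products receive. Castillo (2019) lists two properties that such systems should have:

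1. *Exposure.* Items, and groups of items, receive the attention they are due.
2. *Consistency.* Similar items are treated similarly.

Singh and Joachims (2018) formalize the first property as constraints on expected exposure. Bower, Eftekhari, Yurochkin and Sun (2021) formalize the second as individual fairness: queries that are close in a fair metric should receive close distributions over rankings. Their method, SenSTIR, regularizes and certifies the *scores* of a Plackett–Luce model. In their experiments, enforcing fair exposure does not produce stable rankings.

This leaves open whether the conflict is inherent. Suppose the exposures we want to deliver are similar for similar queries. Can the rankings that deliver them be similar too? We call the unavoidable loss in the Lipschitz constant the *stretch*, and we determine its order.

- For DCG and other regularly decaying weights, a sampler based on isotonic regression has exact exposures and stretch $O(\log n)$ (Theorem 4.1).
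- For all strictly decreasing weights, stretch $\Omega(\log n)$ is necessary. This holds even if one compares only the outcome distributions of single items (Theorem 4.2).
- For arbitrary weights and average error $\varepsilon\gtrsim \log^2n/n$, the optimal worst-case stretch is $\Theta(\log(1/\varepsilon))$ (Theorem 4.3).

It follows that individually fair ranking under DCG, over all stochastic policies, is within a logarithmic factor of a convex problem over exposure vectors (Section 5).

### 1.1 Related work

Singh and Joachims (2018) deliver target exposures by Birkhoff–von Neumann decomposition. Yasutake et al. (2011) and Kletti et al. (2022) decompose points of the permutahedron directly. These works treat one target at a time. Devic et al. (2024) and Goldberg et al. (2026) study the stability of rank or selection probabilities under particular rules, rather than stable delivery of arbitrary targets.

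The closest results concern *correlated sampling* of $k$-subsets, which is our problem with weights $(1,\dots,1,0,\dots,0)$. Chen et al. (2017) obtained stretch $O(\log n)$ and Naor et al. (2026) obtained $O(\log k)$. Anari et al. (2026) obtained stretch 6 under a conjecture that Cesari and Colomboni (2026) proved. We show that constant stretch does not extend from subsets to rankings. To our knowledge, no sampler with polylogarithmic stretch was known for full rankings.

We borrow several ideas. Our sampler is a repeated insertion model (Doignon et al., 2004). Giving an item the room left over by the others is a discrete relative of the shadow construction in martingale transport (Beiglböck and Juillet, 2016). Isotonic regression is a standard tool for projecting onto permutahedra (Blondel et al., 2020), whereas here it computes insertion probabilities. Like Anari et al., we bound stretch infinitesimally along a segment. The lower bound linearizes a Lipschitz map by averaging, an idea that goes back to Lindenstrauss (1964).

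## 2 Problem formulation

A query has $n\ge2$ items, and a ranking $r$ puts item $i$ in position $r(i)$. Position $c$ carries weight $w_c$, where $w_1\ge\dots\ge w_n$. The *gaps* are $g_c=w_c-w_{c+1}$. The ranking $r$ delivers the exposure vector $w(r)=(w_{r(i)})_{i\in[n]}$. Logarithms are natural unless a base is shown.

The feasible expected exposures form the permutahedron $\mathcal P(w)=\operatorname{conv}\{w(r)\}$. By Rado (1952), $x\in\mathcal P(w)$ if and only if, for every $j$, the $j$ largest entries of $x$ sum to at most $w_1+\dots+w_j$, with equality for $j=n$. For the DCG weights $w_c=1/\log_2(1+c)$, expected NDCG and the expected exposure of each group are linear in $x$.

We compare distributions $\pi,\pi'$ over rankings by

$$d_{\mathcal R}(\pi,\pi')=\min_{\text{couplings}}\mathbb E\|w(r)-w(r')\|_1,\qquad d_{\rm ind}(\pi,\pi')=\sum_{i}W_1\big(\mathrm{law}_\pi(w_{r(i)}),\mathrm{law}_{\pi'}(w_{r(i)})\big).$$

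The second distance looks only at each individual's own lottery, in the spirit of Dwork et al. (2012). If $x,x'$ are the expected exposures, then

$$\|x-x'\|_1\le d_{\rm ind}(\pi,\pi')\le d_{\mathcal R}(\pi,\pi').\tag{1}$$

For unit gaps, $\|w(r)-w(r')\|_1$ is Spearman's footrule. It lies between the Kendall distance and twice that distance (Diaconis and Graham, 1977).

### 2.1 Fair ranking via stable sampling

We seek a converse to (1). A *sampler* $\mathcal A$ maps a target $x\in\mathcal P(w)$ and a random seed to a ranking. The same seed is used for all targets.

The *bias* of $\mathcal A$ is $\sup_x\|\mathbb E\,w(\mathcal A(x))-x\|_1$, and $\mathcal A$ is *exact* if its bias is zero. Its *stretch* is the least $\alpha$ such that

$$\mathbb E\|w(\mathcal A(x))-w(\mathcal A(x'))\|_1\le\alpha\|x-x'\|_1\quad\text{for all }x,x'\in\mathcal P(w).\tag{2}$$

The left side of (2) dominates $d_{\mathcal R}$ between the two output distributions.

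## 3 Algorithm

Let $w$ be strictly decreasing. We build the ranking by inserting items $1,\dots,n$ into a list. Let $y^k_c$ be the expected final exposure of the $c$-th entry of the list of the first $k$ items. If item $k$ is inserted at position at most $c$ with probability $p_c$, then

$$y^{k-1}_c=(1-p_c)y^k_c+p_cy^k_{c+1}.$$

We would like $y^{k-1}$ to equal the sorted targets of the first $k-1$ items. The vector $p$ that achieves this need not be monotone, so we replace it by its isotonic regression.

> **Algorithm 1: Isotonic insertion**
>
> **Input:** target $x\in\mathcal P(w)$; seed $U_2,\dots,U_n$, independent and uniform on $(0,1)$.
>
> 1. Set $y^n=w$.
> 2. For $k=n,\dots,2$:
>    - Let $z_1\ge\dots\ge z_{k-1}$ be $x_1,\dots,x_{k-1}$ in sorted order.
>    - For $c<k$, set $g^k_c=y^k_c-y^k_{c+1}$ and $t_c=(y^k_c-z_c)/g^k_c$.
>    - Let $p^k$ minimize $\sum_cg^k_c(p_c-t_c)^2$ subject to $p_1\le\dots\le p_{k-1}$.
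>    - For $c<k$, set $y^{k-1}_c=y^k_c-g^k_cp^k_c$.
> 3. Start from the list $(1)$. For $k=2,\dots,n$, insert item $k$ at position $J_k=1+\#\{c:p^k_c<U_k\}$.

Each regression takes linear time by pooling adjacent violators (Barlow et al., 1972), so the algorithm uses $O(n^2)$ arithmetic operations.

For example, let $w=(3,2,1)$ and $x=(2,2,2)$. At $k=3$ we get $t=(1,0)$ and $p^3=(\frac12,\frac12)$. One fair coin orders items 1 and 2, and another puts item 3 first or last.

## 4 Theoretical Results

For strictly decreasing $w$, let $\Gamma=(w_1-w_n)/\min_cg_c$. The first theorem needs either of two regularity conditions, for some constant $\kappa$.

**Assumption A1.** $|\log(g_{c+1}/g_c)|\le\kappa\log(1+1/c)$ for all $c\le n-2$.

**Assumption A2.** $|\log(g_{c+1}/g_c)|\le\kappa/(1+\log\Gamma)$ for all $c\le n-2$.

A1 holds whenever $w_c=f(c)$ with $f'<0$ and $t|f''(t)|\le\kappa|f'(t)|$. This covers linear weights ($\kappa=0$), DCG ($\kappa=3$) and $w_c=c^{-a}$ with $a>0$ ($\kappa=1+a$). A1 also implies $\Gamma\le n^{\kappa+1}$. We use A2 to handle arbitrary weights after smoothing them.

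**Theorem 4.1.** *Algorithm 1 is exact for every strictly decreasing $w$. Under A1 or A2 its stretch is at most $C_\kappa(1+\log\Gamma)$, where $C_\kappa$ depends only on $\kappa$. In particular, the stretch is $O(\log n)$ under A1. For linear weights it is at most $4+4\log n$.*

The lower bound needs neither regularity nor a shared seed.

**Theorem 4.2.** *Split the positions into $m\ge2$ consecutive groups, each of size at least $L$, whose mean weights satisfy $\mu_j-\mu_{j+1}\ge\gamma>0$. Let $x\mapsto\pi_x$ assign a distribution over rankings to each $x\in\mathcal P(w)$. Suppose that for all $x,x'$,*

$$\|\mathbb E_{\pi_x}w(r)-x\|_1\le\beta,\qquad d_{\rm ind}(\pi_x,\pi_{x'})\le\alpha\|x-x'\|_1.$$

*If $\beta=0$, then $\alpha\ge\frac14\log_2m$. If $\beta\le L\gamma/(512m^6)$, then $\alpha\ge\frac18\log_2m$.*

Grouping equal weights shows that $m$ distinct weights force stretch at least $\frac14\log_2m$. So **under A1 the optimal exact stretch is $\Theta(\log n)$**, whether it is measured by $d_{\rm ind}$, by $d_{\mathcal R}$ or by (2).

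If a small bias is allowed, no assumption on $w$ is needed.

**Theorem 4.3.** *There are absolute constants $C,c_0>0$ such that the following holds whenever $C\log^2n/n\le\varepsilon\le1/2$. For every $w$ there is a sampler with bias at most $\varepsilon n(w_1-w_n)$ and stretch at most $C\log(1/\varepsilon)$. For linear weights and $\varepsilon\le c_0$, every sampler with this bias has stretch at least $c_0\log(1/\varepsilon)$.*

The proofs are in the appendix. The main difficulty in Theorem 4.1 is that changing one target can change all $n-1$ regressions. Their level sets form a tree whose depth can be of order $n$, so even a constant loss per level is too much. We show that the direct effect of a perturbation telescopes along one path of the tree. All indirect effects together then cost only a constant factor.

## 5 Consequences for learning to rank

**Plackett–Luce baseline.** SenSTIR samples from a Plackett–Luce model, which picks items successively with probabilities proportional to $e^{h_i}$, where $h$ is the score vector. As a way of delivering target exposures, this family is exponentially worse than Algorithm 1.

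**Proposition 5.1.** *For strictly decreasing $w$, a Plackett–Luce distribution is determined by its expected exposure. Over pairs of distinct such distributions, $\sup d_{\rm ind}(\pi,\pi')/\|x-x'\|_1\ge n-1$.*

**The invariance regularizer.** Let $Q$ be the query distribution and $d_{\mathcal Q}$ a fair metric on queries. The regularizer of Bower et al. is

$$R(\pi)=\sup\ \mathbb E\,d_{\mathcal R}\big(\pi(\cdot\mid q),\pi(\cdot\mid q')\big),$$

where the supremum is over joint laws with $q\sim Q$ and $\mathbb E\,d_{\mathcal Q}(q,q')\le\epsilon_0$. For an exposure map $q\mapsto x(q)\in\mathcal P(w)$, let $R_0(x)$ be the same supremum of $\mathbb E\|x(q)-x(q')\|_1$. This is a convex function of $x$.

Here items with the same index are compared. Adding a uniformly random relabeling to the seed makes the law of Algorithm 1 permutation equivariant. The bounds then hold under any matching of the items of $q$ and $q'$.

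**Corollary 5.2.** *Take DCG weights, and let $\alpha=O(\log n)$ be the stretch of Algorithm 1. Let $\pi$ be any policy, with exposure map $x$, and let $\pi^\circ$ run Algorithm 1 on $x(q)$. Then $\pi^\circ$ has the same expected NDCG and exposures as $\pi$ on every query. For every fair metric simultaneously,*

$$R(\pi^\circ)\le\alpha R_0(x)\le\alpha R(\pi).$$

*Proof.* The first inequality follows from (2) and the second from (1). ∎

Now fix any convex constraints on exposure. Let $V(t)$ be the best utility of a feasible policy with $R\le t$. Let $V_0(t)$ be the value of the convex problem over feasible exposure maps with $R_0\le t$. The corollary gives

$$V(t)\le V_0(t)\le V(\alpha t).$$

Likewise, any certificate for the vector-valued model $x$ becomes a certificate for the rankings that are served.

**The loss occurs with one feature.** The targets in the proof of Theorem 4.2 are sorted. View each as a query whose items have one real feature, equal to the exposure they are owed. The transport distance of Bower et al. between two such queries is $\|x-x'\|_1/n$. So the logarithmic loss in the Lipschitz constant already occurs for one-dimensional items.

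## 6 Conclusion

Under DCG, exposure and consistency can be reconciled at a price of order $\log n$, and at no smaller price. One case remains open. For weights such as truncated DCG or geometric decay, we have no exact $O(\log n)$ guarantee. Theorem 4.3 gives that stretch with total bias $O(\log^2n)(w_1-w_n)$, which is uninformative when only a few positions carry weight. We do not know whether every $w$ with $m$ distinct values admits an exact sampler of stretch $O(\log m)$.

## A Proofs of Theoretical Results

### A.1 Proof of Theorem 4.1

In this proof, $C$ and the constants in $\asymp$ depend only on $\kappa$. For a vector $a$ and a set $S$, write $a(S)=\sum_{i\in S}a_i$.

**Step 1: the algorithm is well defined and exact.** We show by downward induction that $y^k$ is strictly decreasing and that $(x_1,\dots,x_k)\in\mathcal P(y^k)$. Assume this for $k$, and write $p=p^k$.

In the regression one can always lower a prefix $p_1,\dots,p_j$ by a common small amount. One can also raise it if $j=k-1$ or $p_j<p_{j+1}$. Optimality therefore gives

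$$\sum_{c\le j}g^k_cp_c\le\sum_{c\le j}(y^k_c-z_c),\quad\text{with equality if }j=k-1\text{ or }p_j<p_{j+1}.\tag{3}$$

On the first level set of $p$, (3) gives $p_1\sum g^k_c=\sum(y^k_c-z_c)$. On the last it gives $(1-p_{k-1})\sum g^k_c=\sum(z_c-y^k_{c+1})$. Both right sides are nonnegative by Rado's criterion, so $0\le p\le1$. Since $p_c\le p_{c+1}$,

$$y^{k-1}_c-y^{k-1}_{c+1}=(1-p_c)g^k_c+p_{c+1}g^k_{c+1}>0.$$

Finally, (3) is Rado's criterion for $z\in\mathcal P(y^{k-1})$. This completes the induction.

Let $\phi_k(c)$ be the final position of the $c$-th entry of the list of the first $k$ items. The map $\phi_k$ is increasing and depends on the seed only through $U_{k+1},\dots,U_n$. We have $\phi_{k-1}(c)=\phi_k(c+\mathbf 1\{J_k\le c\})$ and $\Pr(J_k\le c)=p^k_c$. By induction, $\mathbb E\,w_{\phi_k(c)}=y^k_c$.

So items $1,\dots,k$ receive total expected exposure $\sum_cy^k_c=x_1+\dots+x_k$. As this holds for every $k$, the sampler is exact.

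**Step 2: insertion costs add.** Let $\Delta(x,x')$ be the left side of (2). It satisfies the triangle inequality. We claim that

$$\Delta(x,x')\le2\sum_k\sum_{c<k}g^k_c(x)\,|p^k_c(x)-p^k_c(x')|.\tag{4}$$

Replace $J_k(x)$ by $J_k(x')$ for $k=2,\dots,n$ in turn. At the $k$-th replacement, all later insertions still follow $x$. Moving item $k$ from place $J$ to place $J'$ shifts the entries in between by one place. This changes the final exposure vector by exactly $2|w_{\phi_k(J)}-w_{\phi_k(J')}|$ in $\ell_1$. Averaging over $\phi_k$ gives

$$2\sum_cg^k_c(x)\,|\mathbf 1\{J\le c\}-\mathbf 1\{J'\le c\}|.$$

Averaging over $U_k$ and summing over $k$ proves (4).

**Step 3: the tree of blocks.** At each stage $k$ we maintain an ordered partition of the items $[k]$ into *blocks*, with two properties.

- Each block occupies consecutive places in the decreasing order of $x_1,\dots,x_k$, with ties broken by index.
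- For each block $B$, $x(B)$ is the sum of $y^k$ over those places.

Let $y^B$ be that segment of $y^k$. At stage $n$ the only block is the root $[n]$.

Suppose item $k$ lies in the block $P$, which occupies places $a+1,\dots,b$. The two properties give

$$\sum_{c\le a}(y^k_c-z_c)=0,\qquad\sum_{c=b}^{k-1}(y^k_c-z_c)=\sum_{c=b}^{k-1}g^k_c.$$

With (3) and $0\le p^k\le1$, these force $p^k_c=0$ for $c\le a$ and $p^k_c=1$ for $c\ge b$. So every block other than $P$ keeps its vector $y^B$.

Cut the places $a+1,\dots,b-1$ into maximal intervals on which $p^k$ is constant. The corresponding subsets of $P\setminus\{k\}$ are the *children* of $P$, and they replace $P$ in the partition. Equality holds in (3) at $a$, at $b-1$ and between consecutive children. Hence the two properties persist.

For a non-root block $B$, let $B^+$ be its parent and $p_B$ the value of $p^k$ on its interval. Let $o_B$ be the total size of its earlier siblings. Then

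$$y^B_c=(1-p_B)\,y^{B^+}_{o_B+c}+p_B\,y^{B^+}_{o_B+c+1}.$$

Define

$$\xi_B=\mathbf 1\{U_{\max B^+}\le p_B\},\qquad N_{[n]}=0,\qquad N_B=N_{B^+}+o_B+\xi_B,\qquad I_B=N_B+\{1,\dots,|B|\}.$$

The variables $\xi_B$ along a path from the root are independent. Therefore

$$y^B_c=\mathbb E\,w_{N_B+c},\qquad x(B)=\mathbb E\sum_{c\in I_B}w_c.\tag{5}$$

Also $I_B\subset I_{B^+}$, and siblings have disjoint intervals because $p^k$ is nondecreasing. Set $g_n=g_{n-1}$ and $\Lambda_B=\mathbb E\,g(I_B)$. Then

$$\sum_{B:\,B^+=P}\Lambda_B\le\Lambda_P,\qquad\min_cg_c\le\Lambda_B\le2(w_1-w_n).\tag{6}$$

**Step 4: linearization.** Move the target along a segment in $\mathcal P(w)$. Isotonic regression is continuous in its data and its positive weights, so every $p^k$ and $y^k$ is continuous along the segment. The whole construction is semialgebraic. After removing finitely many points, the segment therefore consists of intervals on which the ordered tree is fixed and every $p_B$ is $C^1$.

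From now on, $A$ and $B$ range over non-root blocks. For $A\supseteq B$ put

$$M(B,A)=\mathbb E\sum_{c\in I_B}g_{c-\xi_A}.$$

The quantity $M(B,B)$ is the sum of the gaps of $y^{B^+}$ over the interval that defines $B$. Summing (4) over finer and finer partitions of the segment gives

$$\Delta(x,x')\le2\int\sum_BM(B,B)\,|\dot p_B|.$$

The removed points contribute nothing, by (4) and continuity.

Differentiating (5) gives $\sum_{A\supseteq B}M(B,A)\dot p_A=-\dot x(B)$. This linear system is triangular with positive diagonal. By linearity, the stretch is at most the supremum of $2\sum_BM(B,B)|v_B|$ over targets and items $l$, where $v$ solves

$$\sum_{A\supseteq B}\frac{M(B,A)}{\Lambda_B}\,v_A=u_B,\qquad u_B=\frac{\mathbf 1\{l\in B\}}{\Lambda_B}.\tag{7}$$

Set $u_{[n]}=0$ and $f_B=|u_B-u_{B^+}|$.

**Step 5: the direct effect.** We bound $\sum_B\Lambda_Bf_B$ by grouping terms according to the parent $P$ and using (6).

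- The root contributes at most 1.
- A non-root parent that does not contain $l$ contributes 0.
- A non-root parent with a child $B\ni l$ contributes at most $2(1-\Lambda_B/\Lambda_P)\le2\log(\Lambda_P/\Lambda_B)$.
- The smallest block containing $l$ contributes at most 1.

The logarithms telescope, so

$$\sum_B\Lambda_Bf_B\le2+2\log\frac{\Lambda_{[n]}}{\min_cg_c}\le2+2\log(2\Gamma).\tag{8}$$

For linear weights, $M(B,A)=\Lambda_B$, and so $|v_B|=f_B$. The ratio in (8) then equals $n$. This proves the bound $4+4\log n$.

**Step 6: the indirect effects.** Put $\chi_c=g_c/c$ under A1, and $\chi_c=g_c/(1+\log\Gamma)$ under A2. In both cases

$$\chi_c\le g_c,\qquad g_{c-1}\asymp g_c,\qquad|g_{c-1}-g_c|\le C\chi_c.$$

In particular $M(B,B)\asymp\Lambda_B$. For every block $P$ let $D_P=\mathbb E\,\chi(I_P)$. We use the following lemma, proved below.

**Lemma A.1.** *Along any downward path of the tree, $\sum_B(D_{B^+}-D_B)/\Lambda_{B^+}\le C$.*

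Fix $A\supseteq B^+$. For $S\in\{B,B^+\}$ let

$$E_S=M(S,A)-\Lambda_S=\mathbb E\sum_{c\in I_S}(g_{c-\xi_A}-g_c).$$

Then $|E_B|\le CD_B$. Since $I_B\subset I_{B^+}$, also $|E_{B^+}-E_B|\le C(D_{B^+}-D_B)$. Hence

$$\left|\frac{M(B,A)}{\Lambda_B}-\frac{M(B^+,A)}{\Lambda_{B^+}}\right|\le C\eta_B,\qquad\eta_B:=D_B\Big(\frac1{\Lambda_B}-\frac1{\Lambda_{B^+}}\Big)+\frac{D_{B^+}-D_B}{\Lambda_{B^+}}\ge0.$$

We can rewrite

$$\eta_B=\frac{D_B}{\Lambda_B}-\frac{D_{B^+}}{\Lambda_{B^+}}+2\,\frac{D_{B^+}-D_B}{\Lambda_{B^+}}.$$

Since $0\le D_B\le\Lambda_B$, Lemma A.1 shows that $\sum\eta_B\le C$ along every downward path.

Let $Q_B=\sum_{A\supseteq B}|v_A|$ and $Q_{[n]}=0$. Subtract equation (7) for $B^+$ from equation (7) for $B$, reading the equation for the root as $0=0$. This gives

$$|v_B|\le Cf_B+C\eta_BQ_{B^+}.$$

Thus $Q_B\le(1+C\eta_B)Q_{B^+}+Cf_B$. The products $\prod(1+C\eta_B)$ along paths are bounded, so $Q_B\le C\sum_{A\supseteq B}f_A$. It follows that

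$$\sum_B\Lambda_B|v_B|\le C\sum_B\Lambda_Bf_B+C\sum_Af_A\sum_{B\subsetneq A}\Lambda_B\eta_B.$$

By (6) and induction from the leaves, the inner sum is at most $\Lambda_A$ times the largest sum of $\eta$ along a path below $A$. So it is at most $C\Lambda_A$. With (8) we obtain $\sum_B\Lambda_B|v_B|\le C(1+\log\Gamma)$, which proves the theorem. ∎

*Proof of Lemma A.1.* Under A2 the sum equals $\sum(1-\Lambda_B/\Lambda_{B^+})/(1+\log\Gamma)$. By (6) this is at most $\log(2\Gamma)/(1+\log\Gamma)\le1$.

Assume A1, and let $\psi$ be $g$ or $\chi$. Then $\psi_c/\psi_{c'}\le\max(c/c',c'/c)^{\kappa+1}$ for $c,c'\in[n]$. Write $\psi_t=\psi_{\lceil t\rceil}$ for real $t\in(0,n]$.

Fix a block $P$ and $1\le j\le|P|$. The variable $N_P+j$ is a sum of independent Bernoulli variables, counting constants as sums of ones. Let $s\ge1$ be its mean, and put $Z=(N_P+j)/s$. Then

$$\mathbb E\,e^Z\le\exp\big(s(e^{1/s}-1)\big)\le e^2,\qquad Z\ge1/s,\qquad\Pr(Z\le1/2)\le e^{-s/8},$$

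the last by Chernoff's bound. Hence $\mathbb E\max(Z,1/Z)^{\kappa+1}\le C$.

For $t\in(s-1,s]$ we have $\lceil t\rceil/s\in[\frac12,2]$. So $\psi_{N_P+j}/\psi_t$ and its reciprocal both have bounded mean. By Jensen's inequality,

$$\mathbb E\,\psi_{N_P+j}\asymp\psi_t\qquad\text{for }t\in(s-1,s].\tag{9}$$

Let $\bar I_P$ be the real interval $(\mathbb EN_P,\mathbb EN_P+|P|]$. These intervals are nested along the path. For a child $B$ of $P$, the event $N_P+j\notin I_B$ depends only on $\xi_B$, so it is independent of $N_P$. Its probability is the length of $(s-1,s]\setminus\bar I_B$. Summing (9) over $j$ therefore gives

$$\Lambda_P\asymp\int_{\bar I_P}g_t\,dt,\qquad D_P-D_B\asymp\int_{\bar I_P\setminus\bar I_B}\frac{g_t}{\lceil t\rceil}\,dt.$$

Choose $t_0$ in the last interval of the path. If $P$ is on the path and $t\in\bar I_P$, then $\bar I_P$ has length at least $(1+|t-t_0|)/2$. Moreover, $g\asymp g_t$ within distance $\lceil t\rceil/2$ of $t$. Hence

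$$\Lambda_P\ge C^{-1}g_t\min(\lceil t\rceil,1+|t-t_0|).$$

The sets $\bar I_{B^+}\setminus\bar I_B$ along the path are disjoint. So the sum in the lemma is at most

$$C\int_0^n\frac{dt}{\lceil t\rceil\min(\lceil t\rceil,1+|t-t_0|)}\le C\int_0^\infty\Big(\frac1{\lceil t\rceil^2}+\frac1{(1+|t-t_0|)^2}\Big)dt\le C.\qquad∎$$

### A.2 Proof of Theorem 4.2

We encode each policy as a nonnegative flow. We then find one perturbation that changes this flow at each of about $\log_2m$ scales.

**Targets.** Let $G_1,\dots,G_m$ be the groups, and use the same sets to index items. For $s\in[0,L\gamma/4]^{m-1}$, with $s_0=s_m=0$, put

$$x_i(s)=\mu_j+\frac{s_{j-1}-s_j}{|G_j|}\qquad(i\in G_j).$$

This vector is nonincreasing. At the end of $G_j$, its prefix sum is that of $w$ minus $s_j$. Within each group its prefix sums are linear, while those of $w$ are concave. So $x(s)\in\mathcal P(w)$.

**Flows.** For $j<m$, let $\theta_j$ be the weight of the last position of $G_j$. Put $\theta_0=\infty$ and $\theta_m=-\infty$, and let $C_j$ be the interval between $\theta_j$ and $\theta_{j-1}$. For a ranking with exposure vector $Y$, define a flow on the edges $j\to j'$, $j<j'$, by

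$$f_{jj'}=\sum_{i\in G_j}\big|C_{j'}\cap[Y_i,\infty)\big|+\sum_{i\in G_{j'}}\big|C_j\cap(-\infty,Y_i]\big|\ \ge0.$$

Let $G_{\le c}=G_1\cup\dots\cup G_c$. Since $Y$ is a permutation of $w$, we have $\sum_i(Y_i-\theta_c)_+=\sum_{i\in G_{\le c}}(w_i-\theta_c)$. So the flow across cut $c$ is

$$\sum_{j\le c<j'}f_{jj'}=\sum_{i\in G_{\le c}}(\theta_c-Y_i)_++\sum_{i\notin G_{\le c}}(Y_i-\theta_c)_+=\sum_{i\in G_{\le c}}(w_i-Y_i).$$

Let $F(s)$ be the mean of $f$ under $\pi_{x(s)}$. Its flow across cut $c$ is within $\beta$ of $s_c$. Its net flow out of an interval $[a,b]$ of nodes is within $\beta$ of $s_b-s_{a-1}$.

The intervals $C_j$ do not overlap. So every signed sum $\sum\pm f_{jj'}$ has the form $\sum_i\varphi_i(Y_i)$ with each $\varphi_i$ 1-Lipschitz. Consequently

$$\|F(s)-F(s')\|_1\le d_{\rm ind}(\pi_{x(s)},\pi_{x(s')})\le\alpha\|x(s)-x(s')\|_1.\tag{10}$$

**Averaging.** Let $h=\lfloor\log_2(m-1)\rfloor$, $K\ge64$ and $\delta=L\gamma/(8K^h)$. Assume $\beta\le\delta/K$.

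Consider the dyadic intervals of $\{1,\dots,2^h\}$, with the whole set at depth 0. A cut has *level* $\ell$ if it bisects an interval of depth $\ell-1$. Draw the $s_c$ independently, uniformly on $[0,K^\ell\delta]$ for a cut of level $\ell$. Set $s_c=0$ for $c\ge2^h$. For $a\le2^h$ define the signed flow

$$H_a=\delta^{-1}\,\mathbb E\big[F(s+\delta\mathbf 1_{[a,m-1]})-F(s)\big].$$

All arguments of $F$ lie in $[0,L\gamma/4]^{m-1}$. By (10), $\|H_a\|_1\le2\alpha$. The net flow of $H_a$ out of any dyadic interval containing $a$ is within $2/K$ of 1.

Let $J$ be a dyadic interval of depth $\ell<h$, and let $\partial J$ be the set of edges with exactly one end in $J$. We claim that

$$\|(H_a-H_{a'})|_{\partial J}\|_1\le\frac{12}{K-2}\qquad(a,a'\in J).\tag{11}$$

Each edge of $\partial J$ crosses one of the at most two cuts that bound $J$. On those cuts $s_c\le K^\ell\delta$. Since $F\ge0$, the mass of $F(s+\delta\mathbf 1_{[a,m-1]})$ on $\partial J$ is always at most

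$$2(K^\ell\delta+\delta+\beta)\le6K^\ell\delta.$$

The same bound holds for $a'$.

The shifts for $a$ and $a'$ differ only on cuts inside $J$, of which $2^{t-1}$ have level $\ell+t$. So the laws of the two shifted vectors are within total variation distance

$$\sum_{t\ge1}2^{t-1}K^{-\ell-t}=\frac{K^{-\ell}}{K-2}.$$

The two expectations differ on $\partial J$ by at most twice the product of these bounds. Dividing by $\delta$ proves (11).

**Descent.** Start with $J=\{1,\dots,2^h\}$. Given $J$ with $|J|>1$, fix any $a'\in J$. One half $J'$ of $J$ sends net $H_{a'}$-flow at most $\frac12+\frac1K$ along $\partial J$.

By (11), for every $a\in J'$, the half $J'$ sends net $H_a$-flow at most $\frac12+\frac1K+\frac{12}{K-2}$ along $\partial J$. Its total net outflow is at least $1-\frac2K$. So for every $a\in J'$, the flow $H_a$ has $\ell_1$ mass at least $\frac12-\frac3K-\frac{12}{K-2}$ on the edges between the two halves of $J$.

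Replace $J$ by $J'$ and repeat until a single node $a$ remains. The $h$ edge sets found in this way are disjoint from each other and from $\partial\{1,\dots,2^h\}$. Thus

$$2\alpha\ge\|H_a\|_1\ge h\Big(\frac12-\frac3K-\frac{12}{K-2}\Big)+1-\frac2K.$$

If $\beta=0$, letting $K\to\infty$ gives $\alpha\ge(h+2)/4$. If $\beta\le L\gamma/(512m^6)$, then $K=64$ is admissible and gives $\alpha\ge(h+1)/8$. Since $h+1\ge\log_2m$, both claims follow. ∎

### A.3 Proof of Theorem 4.3

**Lemma A.2.** *Let $\Pi$ be the Euclidean projection onto a permutahedron $\mathcal P$. Then $\Pi$ is 2-Lipschitz in $\ell_1$, and $\|z-\Pi z\|_1\le\operatorname{dist}_1(z,\mathcal P)$.*

*Proof.* The map $\Pi$ is continuous and piecewise affine. Each linear part is the orthogonal projection onto the direction space of a face. Edges of $\mathcal P$ are parallel to vectors $e_i-e_j$. So such a space consists of the vectors that sum to zero on each part of some partition of the coordinates.

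The linear parts of $\mathrm{id}-\Pi$ therefore average over the parts, and have $\ell_1$ operator norm at most 1. Thus $\mathrm{id}-\Pi$ is 1-Lipschitz. It vanishes on $\mathcal P$, and both claims follow. ∎

Constant $w$ is trivial, so we scale to $w_1-w_n=1$.

**Step 1: stretch $O(\log n)$ and bias $O(\log^2n)$.** For bounded $n$ a fixed ranking suffices, so let $n$ be large. Put $T=\lceil\log n\rceil$, $S=3T^2$ and $k=n-2S$. Let $\xi\in\{0,\dots,2S\}$ have probabilities $\nu_j\propto e^{-|j-S|/T}$. For $c\in[k]$ define

$$y_c=\mathbb E\,w_{c+\xi},\qquad\tilde y_c=y_c-c/n^2.$$

The gaps of $\tilde y$ are $\tilde g_c=\sum_j\nu_jg_{c+j}+n^{-2}$. We have $|\nu_{j-1}-\nu_j|\le2\nu_j/T$ for $1\le j\le2S$, and $\nu_0=\nu_{2S}\le n^{-3}$. Hence

$$|\tilde g_{c+1}-\tilde g_c|\le\frac2T\sum_j\nu_jg_{c+j}+n^{-3}\le\frac2T\,\tilde g_c.$$

Also $\Gamma(\tilde y)\le2n^2$. So $\tilde y$ satisfies A2 with an absolute constant $\kappa$.

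The sampler projects $(x_1,\dots,x_k)$ onto $\mathcal P(\tilde y)$ and orders these $k$ items by Algorithm 1 with weights $\tilde y$. It places them in positions $\xi+1,\dots,\xi+k$, where $\xi$ is an independent part of the seed. The other $2S$ items fill the remaining positions in index order.

We have $\mathbb E|w_{c+\xi}-w_{c'+\xi}|=|y_c-y_{c'}|\le|\tilde y_c-\tilde y_{c'}|$. So the stretch is $O(\log n)$, by Theorem 4.1 and Lemma A.2.

The bias has three sources. The last $2S$ items contribute at most $2S$. Replacing $\tilde y$ by $y$ contributes at most 1. The projection contributes at most $\operatorname{dist}_1((x_1,\dots,x_k),\mathcal P(\tilde y))$.

This distance is convex in $x$, so it suffices to bound it when $x$ is a permutation of $w$. Then both $y_c$ and the $c$-th largest of $x_1,\dots,x_k$ lie in $[w_{c+2S},w_c]$. So the distance is at most $1+\sum_c(w_c-w_{c+2S})\le1+2S$. The total bias is at most $4S+2$.

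**Step 2: stretch $O(\log(1/\varepsilon))$.** Let $m=\lceil(C_1/\varepsilon)^2\rceil$ for a large absolute constant $C_1$. If $n\le m^2$, Step 1 proves the claim. Otherwise let $b=\lfloor n/m\rfloor$.

As part of the seed, relabel the items uniformly at random. For $a\in[b]$, the items labeled $a,a+b,\dots,a+(m-1)b$ form a *batch*, which shares the positions with those numbers. Project the targets of each batch onto the permutahedron of its $m$ weights, and apply Step 1 to the batch. Fewer than $m$ items remain, and they take their labels as positions. The stretch is $O(\log m)$.

We bound the expected projection error of a batch. By convexity we may again take $x$ to be the exposure vector of a ranking. Let $A_c$ count the items of the batch that this ranking puts in the top $c$ positions. Let $B_c$ count the positions of the batch that are at most $c$. Matching in sorted order bounds the error by $\sum_cg_c|A_c-B_c|$.

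The variable $A_c$ is hypergeometric, with mean $mc/n$ and variance at most $m$. Also

$$|B_c-\min(m,c/b)|\le1,\qquad0\le\min(m,c/b)-mc/n\le m^2/n\le1.$$

Since $\sum_cg_c=1$, the expected error is at most $\sqrt m+2$. The total bias is at most

$$m+b\big(\sqrt m+2+O(\log^2m)\big)=O(n/\sqrt m),$$

which is at most $\varepsilon n$ when $C_1$ is large.

**Step 3: the lower bound.** Take linear weights and $m=\lfloor(2048\varepsilon)^{-1/8}\rfloor$. The restrictions on $\varepsilon$ give $2\le m\le n$. Split the positions into $m$ groups of size at least $L=\lfloor n/m\rfloor\ge n/(2m)$. Consecutive means differ by at least $\gamma=1/(2m)$. Then

$$\frac{L\gamma}{512m^6}\ge\frac{n}{2048m^8}\ge\varepsilon n.$$

Theorem 4.2 gives stretch at least $\frac18\log_2m\ge c_0\log(1/\varepsilon)$. ∎

### A.4 Proof of Proposition 5.1

A Plackett–Luce ranking sorts the scores after adding independent Gumbel noise. Suppose $h'-h$ is not constant, and pass from $h$ to $h'$ with the same noise. No item that maximizes $h'_i-h_i$ moves down, and with positive probability one moves up. So the expected exposures differ. This proves the first claim.

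For small $\zeta>0$, let $\pi_\zeta$ have scores with $e^{h_{c+1}-h_c}=\zeta/g_c$. The ranking that differs from the identity by swapping $c$ and $c+1$ has probability $\zeta/g_c+O(\zeta^2)$. Every other non-identity ranking has probability $O(\zeta^2)$. Hence

$$\mathbb E\,w(r)=w+\zeta(e_n-e_1)+O(\zeta^2),\qquad\mathbb E\sum_i|w_{r(i)}-w_i|=2(n-1)\zeta+O(\zeta^2).$$

By the first identity, the exposures of $\pi_\zeta$ and $\pi_{2\zeta}$ differ by $2\zeta+O(\zeta^2)$ in $\ell_1$. Each function $|\cdot-w_i|$ is 1-Lipschitz, so the second identity gives $d_{\rm ind}(\pi_\zeta,\pi_{2\zeta})\ge2(n-1)\zeta-O(\zeta^2)$. Letting $\zeta\to0$ completes the proof. ∎
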